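# Sharp Accuracy Limits for Discrimination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discrimination network of Jain and Wysotzki selects the largest of $n$ inputs. At the first turning point of an activation it reports an approximation of the maximum minus the mean. We determine how far the worst-case error of this evidential response can be reduced when this readout rule and one unit per input are retained. Inputs range over all vectors with non-negative mean and entries at most 1. For networks without self-connections we prove three sharp bounds. $(B_1)$ For linear networks with arbitrary real weights and no external input, the least error is $(\ln n-\ln\ln n+O(1))/n$, and the original network is optimal up to $O(1/n)$. $(B_2)$ For additive networks, in which each synapse applies its own non-decreasing, locally Lipschitz inhibition function, the least error is $(\frac12+o(1))\ln n/n$. A constant external input already achieves this. $(B_3)$ For general competitive networks, the infimum of the error is exactly $1/(2n-1)$. It is approached by saturating the summed inhibition. We also extend $(B_2)$ to networks whose self-decay is at most a fixed fraction, less than one, of the gain of every lateral synapse.

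**Keywords:** additive networks, competitive systems, evidential response, Liouville's formula, lower bounds, maximum selection.

## 1 Introduction

Winner-take-all (WTA) networks use mutual inhibition to single out the largest of their inputs (Feldman & Ballard, 1982; Lippmann, 1987). Several of their costs are well understood. Maass (2000) bounds the size of threshold circuits that compute the winner. Lynch, Musco, & Parter (2017) relate the number of inhibitory neurons to the convergence time of spiking WTA networks. Kriener, Chaudhuri, & Fiete (2020) study how the decision time grows with the number of noisy options.

Jain & Wysotzki (2001, 2004) ask a competitive network for more than the identity of the winner. In their *discrimination network* all activations fall until one of them turns. The unit that turns is the winner. Its activation at that moment is an *evidential response*, which approximates the largest input minus the average input. The same quantity underlies the max-versus-average test of decision theory. McMillen & Holmes (2006) relate that test to the competing accumulators of Usher & McClelland (2001) when leak balances inhibition. The discrimination network has no leak to tune and obtains its accuracy from size. The central result of Jain & Wysotzki (2004, Prop. 3.6) is that the error vanishes as the number $n$ of units grows, and they therefore propose to enlarge the network with redundant units.

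That result concerns one weight pattern and linear synapses, and it gives no rate. It leaves open whether other weights or nonlinear synapses could reach the same accuracy with far fewer units. We know of no earlier lower bound for this problem. We answer the question for three classes of networks without self-connections.

| | Class | Infimum of the worst-case error | Matching construction |
|---|---|---|---|
| $(B_1)$ | linear, any real weights, no external input | $\dfrac{\ln n-\ln\ln n+O(1)}{n}$ | the original network |
| $(B_2)$ | additive, any monotone inhibitory synapses | $\dfrac{\ln n-\Theta(\ln\ln n)}{2n}$ | add a constant input |
| $(B_3)$ | all competitive networks | $\dfrac1{2n-1}$ | saturate the summed inhibition |

Bound $(B_2)$ is our main result. The free choice of $n(n-1)$ monotone synaptic functions improves the original network asymptotically by a factor of two and no more. By $(B_3)$, a single nonlinearity placed *after* the summation removes the logarithm. Rate models with the nonlinearity before and after the summation are known to be related by a change of variables (Miller & Fumarola, 2012). That change preserves neither the way inputs are loaded nor the readout rule, and for the present task the two forms differ by an unbounded factor.

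Our proof of $(B_2)$ measures the flux of trajectories through two parallel simplices. We show that an accurate additive network must slow down by a factor of nearly $n$ between them. Conservation of flux then forces the trajectories to spread out, which distorts the evidence. The tools are Liouville's formula (Arnold, 1992) and elementary facts about monotone systems (Smith, 1995). Volume preservation has been used in another setting to limit the expressive power of normalizing flows (Draxler, Wahl, Schnörr, & Köthe, 2024).

Section 2 defines the networks and their error. Sections 3, 4 and 5 establish $(B_1)$, $(B_2)$ and $(B_3)$. Section 6 discusses consequences and scope. Proofs are collected in the appendices.

**Notation:** For $x\in\mathbb R^n$ let $\bar x$ be the mean of the entries, $\max x$ the largest entry, and $\delta(x)=\max x-\bar x$. Vectors are compared entrywise. We write $\mathbf 1=(1,\dots,1)^T$ and $e_i$ for the unit vectors. Throughout, $L=\ln n$ and $\gamma=1/L$. The letters $c,C$ denote positive absolute constants that may change between statements. The constants in $O(\cdot)$ and the threshold implied by "large $n$" are also absolute.

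## 2 The error of an evidential response

A *network* is a system

$$\dot x_i=-G_i(x),\qquad i=1,\dots,n,\qquad x(0)=a, \tag{1}$$

with $G$ locally Lipschitz. The vector $a$ is the input and $G_i$ is the *speed* of unit $i$. We call the network

- *linear* if $G(x)=Ax$ for a real matrix $A$;
- *competitive* if every $G_i$ is non-decreasing in every coordinate;
- *free of self-connections* if no $G_i$ depends on $x_i$.

All networks below are linear or competitive. The network runs while its state lies in the open set

$$U=\{x: G_i(x)>0\text{ for all }i\}.$$

Let $\tau\ge0$ be the first time at which $x(t)\notin U$. The *response* is

$$R(a)=\max\{x_i(\tau): G_i(x(\tau))\le0\},$$

and a unit attaining this maximum is said to *report*. If no unit ever turns, we put $\tau=\infty$ and $R(a)=\lim_{t\to\infty}\max x(t)$. Solutions exist up to time $\tau$, because the speeds of a competitive network cannot increase in $U$.

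The network of Jain & Wysotzki (2004) follows (1) with $G_i=w\sum_{j\ne i}x_j$ until time $\tau$. Its units then switch off, and the winner's activation passes to a readout device. We are concerned with that value and do not model the dynamics after $\tau$.

Their analysis of the turning point requires a positive mean input. We fix the scale by bounding the largest entry and define

$$D=\{a:\max a\le1,\ \bar a\ge0\},\qquad \varepsilon(G)=\sup_{a\in D}|R(a)-\delta(a)|.$$

Our lower bounds do not assume that the reporting unit holds the largest input. In all our constructions it does.

A network cannot distinguish an input from one of its own intermediate states, and activations fall while it runs. Hence, for finite $t\le\tau$,

$$R(a)=R(x(t))\le\max x(t). \tag{2}$$

If both $a$ and $x(t)$ lie in $D$, it follows that

$$|\delta(x(t))-\delta(a)|\le2\varepsilon(G). \tag{3}$$

We shall also follow trajectories backwards in time.

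**Lemma 2.1** *Let $G$ be competitive, and let $z$ lie in the closure $\operatorname{cl}U$.*

1. *If $x\in U$ and $y\ge x$, then $y\in U$.*
2. *The backward trajectory of $z$ stays in $\operatorname{cl}U$, and it stays in $U$ if $z\in U$. Along it, activations and speeds are non-increasing functions of forward time.*
3. *If $G(z)\neq0$ and $m\ge\bar z$, the backward trajectory meets $\{\bar x=m\}$ in a unique point $\pi_m(z)\ge z$. This point depends continuously on such $z$.*

**Proof:** Appendix A. □

## 3 Linear networks

### 3.1 Uniform weights

We first find a rate for the uniform network. We allow a self-decay $\kappa\in[0,1)$ and a constant external input, written as a shift $\theta$:

$$G_i(x)=\kappa(x_i+\theta)+\sum_{j\ne i}(x_j+\theta). \tag{4}$$

Up to the unit of time, $\kappa=\theta=0$ is the original discrimination network. Put

$$E_n(\kappa)=(1-\kappa)\frac{\ln n-\ln\ln n}{n}.$$

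**Proposition 3.1** *Let $n$ be large and $0\le\theta\le L/n$. For every $a\in D$, the reporting unit of (4) holds a largest input, and*

$$-\theta\le R(a)-\delta(a)\le E_n(\kappa)-\theta+C/n.$$

**Proof:** Appendix A. □

### 3.2 $(B_1)$ Arbitrary weights

Choosing other weights gains at most $O(1/n)$. This remains true if the weights are asymmetric or excitatory and only non-negative inputs are presented.

**Proposition 3.2** *Let $n$ be large, and let $G(x)=Ax$ for a real matrix $A$ with zero diagonal. Then*

$$\sup_{a\in[0,1]^n}|R(a)-\delta(a)|\ge E_n(0)-C/n.$$

**Proof:** Appendix A. □

Since $[0,1]^n\subset D$, Propositions 3.1 and 3.2 give $(B_1)$. In particular, the original network has error $E_n(0)+O(1/n)$.

## 4 Nonlinear additive networks

We now give every connection its own transfer function:

$$G_i(x)=\sum_{j=1}^n g_{ij}(x_j). \tag{5}$$

For $0\le\kappa<1$, let $\mathcal A_n(\kappa)$ be the class of networks (5) with locally Lipschitz $g_{ij}$ such that, for some $w\ge0$,

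$$g_{ij}'\ge w\quad(i\ne j),\qquad 0\le g_{ii}'\le\kappa w\qquad\text{almost everywhere}. \tag{6}$$

Constant external inputs are absorbed into the $g_{ij}$. Since $w=0$ is allowed, $\mathcal A_n(0)$ contains all networks (5) with non-decreasing synapses and no self-connections, whether sparse or dense. It includes the inhibitory additive models of Grossberg (1988) without decay. For $\kappa>0$, condition (6) is a nonlinear form of the assumption of Jain & Wysotzki (2004) that inhibition exceeds self-decay. Network (4) belongs to $\mathcal A_n(\kappa)$.

In Sections 4.1–4.3 we fix $G\in\mathcal A_n(\kappa)$ with $n$ large. We assume that $\varepsilon=\varepsilon(G)\le L/n$ and set

$$\lambda=5L/n,\qquad\text{so that}\qquad\varepsilon\le\lambda/5.$$

### 4.1 Flux

A *section* is a Borel subset $S$ of $U$ that lies in a hyperplane of the form $\{\bar x=m\}$ or $\{x_i=\rho\}$. Inside $U$, a trajectory crosses such a hyperplane transversally and at most once. The *flux* through $S$ is

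$$\Phi(S)=\int_S|\langle G,\nu\rangle|\,d\sigma,$$

where $\nu$ is a unit normal and $d\sigma$ is surface measure.

**Lemma 4.1 (Liouville)** *Suppose that the forward flow carries a section $S_0$ onto a section $S_1$ along trajectory segments in $U$. Then $\Phi(S_1)\le\Phi(S_0)$. If all travel times are at most $T$, then also $\Phi(S_1)\ge e^{-n\kappa wT}\Phi(S_0)$.*

**Proof:** Appendix B. □

For $m<p$ consider the simplex

$$\Sigma(p,m)=\{x:\max x\le p,\ \bar x=m\}.$$

It consists of the states with mean $m$ and evidence at most $p-m$. Let $\bar G=\frac1n\sum_iG_i$, and let $v(p,m)$ be the average of $\bar G$ over $\Sigma(p,m)$.

Deleting one coordinate maps the simplex onto a set of volume $(n(p-m))^{n-1}/(n-1)!$. In the remaining coordinates the flux density is $\sum_iG_i$. Whenever $\Sigma(p,m)\subset U$, we therefore have

$$\Phi(\Sigma(p,m))=\omega_n(p-m)^{n-1}v(p,m),\qquad \omega_n=\frac{n^n}{(n-1)!}. \tag{7}$$

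### 4.2 Where an accurate network stops

Accuracy restricts the stopping states in two ways. The network cannot stop while the mean is large. Nor can another unit stop it while a clear leader is still falling.

**Lemma 4.2** *If $x\in D$ and $\bar x\ge\lambda$, then $x\in U$.*

**Proof:** Appendix B. □

**Lemma 4.3** *Let $\frac12\le\rho\le1-2\lambda$. Suppose that*

$$x_i=\rho,\qquad x_j\le\rho-2\lambda\ \ (j\ne i),\qquad\bar x<\lambda,\qquad G_i(x)>0.$$

*Then $x\in U$ and $\pi_\lambda(x)\in\Sigma(\rho+2\lambda,\lambda)$.*

**Proof:** Appendix B. □

### 4.3 An accurate network must slow down

Let $H(u)=\bar G(u\mathbf 1)$. This function is non-decreasing, and Lemma 4.2 shows that it is positive on $[\lambda,1]$. It serves as our unit of speed.

**Lemma 4.4 (Slow exit)** *If $\frac12\le p\le1-4\lambda$, then $v(p,2\lambda)\le C\lambda H(p+4\lambda)$.*

**Proof:** Appendix B. □

This is the key step. By Lemma 4.3, every state of slightly negative mean at which a clear leader is still falling is reached from an input. States of slightly negative mean occupy much more volume than the inputs available to feed them, so the flow there must be slow. Additivity transfers this conclusion to slightly positive means, because the average of an additive function depends only on the distributions of the single coordinates.

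**Lemma 4.5 (Fast entry)** *We have $v(1,\gamma)\ge\frac\gamma4H(1-\gamma/2)$.*

**Proof:** Appendix B. □

### 4.4 $(B_2)$ The lower bound

Comparing the flux at the means $\gamma$ and $2\lambda$ gives the main result.

**Theorem 4.1** *For large $n$, every $\kappa\in[0,1)$ and every $G\in\mathcal A_n(\kappa)$,*

$$\varepsilon(G)\ge\frac{(1-\kappa)(\ln n-2\ln\ln n)-C}{2n}.$$

**Proof:** Appendix B. □

**Corollary 4.1** *For fixed $\kappa\in[0,1)$ and $n\to\infty$,*

$$\inf_{G\in\mathcal A_n(\kappa)}\varepsilon(G)=(1-\kappa)\,\frac{\ln n-\Theta(\ln\ln n)}{2n}.$$

**Proof:** Combine Theorem 4.1 with Proposition 3.1 for $\theta=E_n(\kappa)/2$. □

The case $\kappa=0$ is $(B_2)$. Theorem 4.1 is uniform in $\kappa$. It therefore also shows that a network in $\mathcal A_n(\kappa)$ can have error $O(1/n)$ only if $1-\kappa=O(1/\ln n)$, that is, only if leak and inhibition are almost balanced.

## 5 General competitive networks

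Without additivity, a network can keep its full speed until just before it stops. For a saturation level $\sigma>0$ let

$$G_i(x)=\min\Big\{\sigma,\ \sum_{j\ne i}(x_j+\theta)\Big\},\qquad\theta=\frac1{2n-1}. \tag{8}$$

This network is competitive and free of self-connections. It has the same connections as the original one. Replacing an exponential approach by motion at constant speed is a familiar device in finite-time consensus (Cortés, 2006).

**Proposition 5.1** *Let $n\ge2$. For every $a\in D$ the reporting unit of (8) holds a largest input, and*

$$\varepsilon(G)\le\frac1{2n-1}+\frac{\sigma}{n-1}.$$

**Proof:** Appendix C. □

**Proposition 5.2** *Let $n\ge2$. Every competitive network that is free of self-connections satisfies $\varepsilon(G)\ge1/(2n-1)$.*

**Proof:** Appendix C. □

Letting $\sigma\to0$ gives $(B_3)$.

## 6 Conclusion

The three bounds give the number of units that an evidential response costs when there are no self-connections. As $\varepsilon\to0$, a worst-case error $\varepsilon$ requires asymptotically $\varepsilon^{-1}\ln(1/\varepsilon)$ units in a linear network. An additive competitive network needs half as many, and a general competitive network needs $1/(2\varepsilon)$. In each class asymptotically that many units suffice. Copying every input equally often leaves $\delta$ unchanged, so the constructions apply directly to the redundancy scheme of Jain and Wysotzki.

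The lower bounds concern networks that, like the original one, accept an arbitrary input on every unit and are read at the first turning point. They do not cover hidden units, other readout rules, or networks designed for copied inputs alone. The lower bounds in $(B_2)$ and $(B_3)$ use inputs with negative entries, whereas the one in $(B_1)$ does not. We leave open whether $(B_2)$ holds on $[0,1]^n$. We also leave open the coefficient of its $\ln\ln n$ term, which our bounds place between 1 and 2.

## A Proofs of Sections 2 and 3

**Proof of Lemma 2.1:**
Part 1 follows from the monotonicity of $G$.

For part 2, let first $z\in U$. Going backwards, the coordinates increase as long as the state is in $U$. A first exit point would be at least $z$, and so would lie in $U$ by part 1. Hence there is no exit. For $z\in\operatorname{cl}U$, continuous dependence on initial values keeps the backward trajectory in $\operatorname{cl}U$. There $G\ge0$, so the activations, and with them the speeds, are non-increasing in forward time.

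For part 3, the mean grows in backward time at rate at least $\frac1n\sum_iG_i(z)>0$. Until the mean reaches $m$, the state stays in the compact set $\{x\ge z,\ \bar x\le m\}$. The hyperplane is therefore reached in finite time, exactly once, and transversally. Transversality gives continuity. □

**Proof of Proposition 3.1:**
Put $m=\bar a$ and $\delta=\delta(a)\le1-m$. As in Jain & Wysotzki (2004, Cor. 3.1), the solution of (4) is

$$x_i(t)+\theta=(a_i-m)e^{(1-\kappa)t}+(m+\theta)e^{-(n-1+\kappa)t}.$$

At every time, both $x_i$ and $\dot x_i$ are ordered like the $a_i$. Hence a unit with largest input reports. Its activation is convex in $t$, so $R(a)$ is the infimum of that activation over $t\ge0$. With $\beta=(1-\kappa)/(n-1+\kappa)$ we obtain

$$R(a)+\theta-\delta=\inf_{T\ge0}\Big[\delta(e^{\beta T}-1)+(m+\theta)e^{-T}\Big]\ge0.$$

For the upper bound choose $T=\ln(1+n(m+\theta))=O(L)$. The bracket is then at most

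$$(1-\kappa)(1-m)T/n+O(1/n).$$

For large $n$ we have $1+n\theta\le n/L$, and so $T\le L-\ln L+\ln(1+mL)$. Since $L-\ln L\ge L/2$,

$$(1-m)T\le L-\ln L+\ln(1+mL)-mL/2\le L-\ln L+1.\qquad\square$$

**Proof of Proposition 3.2:**
Put $\eta=L/n$. We may assume that the error on $[0,1]^n$ is at most $\eta$. Then $A\ne0$. Let $\|\cdot\|$ be the largest absolute row sum, and measure column vectors in the maximum norm. Multiplying $A$ by a positive number only rescales time, so we take $\|A\|=1$.

*Step 1: $Ax>0$ for all $x\in[0,1]^n$ with $\bar x>\eta$.* Suppose that $(Ax)_i\le0$. Raising $x_i$ to 1 does not change $(Ax)_i$. The new input has response 1, so its error equals its mean, which exceeds $\eta$. This is a contradiction.

*Step 2: $A$ is close to a matrix of rank one.* Fix $i$, and put $p_i=e_i-\mathbf 1/n$ and $s=1/20$. Let $a_i\in[0.7,0.9]$ and $a_j\in[0.2,0.4]$ for $j\ne i$. For $t\le s$ we have $\|e^{-tA}-I\|<0.1$. Up to time $s$ the state therefore stays in $[0,1]^n$, has its maximum at $i$, and lies in $U$ by Step 1. By (2),

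$$|p_i^T(e^{-sA}-I)a|\le2\eta.$$

This holds on a box of side $0.2$, so $\|p_i^T(e^{-sA}-I)\|_1\le20\eta$. Write

$$e^{-sA}-I=-sAF,\qquad F=\sum_{k\ge0}\frac{(-sA)^k}{(k+1)!}.$$

Since $\|F-I\|\le\frac12$, we have $\|F^{-1}\|\le2$ and $\|p_i^TA\|_1\le800\eta$. With $u^T=\mathbf 1^TA/n$ it follows that

$$A=\mathbf 1u^T+B,\qquad\|B\|=O(\eta),\qquad\|u\|_1=1+O(\eta).$$

Apply Step 1 with $x_j=1$ where $u_j<0$, and $x_j=2\eta$ elsewhere. It shows that the negative entries of $u$ have total size $O(\eta)$. Hence $u^T\mathbf 1=1+O(\eta)$. We rescale $A$ once more so that $u^T\mathbf 1=1$. The zero diagonal gives $u_i=-B_{ii}=O(\eta)$.

*Step 3: expansion of the flow.* Let $\Pi=\mathbf 1u^T$ and $Q=I-\Pi$. Then $\Pi^2=\Pi$, and $e^{-t\Pi}=Q+e^{-t}\Pi$ is bounded uniformly for $t\ge0$. For $0\le t\le2L$, iterating the variation of constants formula gives

$$e^{-tA}=Q+e^{-t}\Pi-tQBQ-(1-e^{-t})(QB\Pi+\Pi BQ)-te^{-t}\Pi B\Pi+O(\eta^2L^2).$$

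We have $Q\mathbf 1=0$, $\Pi e_i=O(\eta)$ and $Qe_i=e_i+O(\eta)$. Put $q_i=u_i+(\Pi B)_{ii}$, so that $(QB)_{ii}=-q_i$. Then

$$(e^{-tA}\mathbf 1)_i=e^{-t}+O(\eta),\qquad(e^{-tA})_{ii}=1+q_i(t-1+e^{-t})+O(\eta^2L^2).$$

Since $\sum_iq_i=1+u^TB\mathbf 1=1+O(\eta)$, we can fix $i$ with $q_i\ge(1-O(\eta))/n$.

*Step 4: a hard input.* Take $a=(1-\gamma)e_i+\gamma\mathbf 1$. Because $\gamma\eta=1/n$, for $0\le t\le2L$ we have

$$x_i(t)=(1-\gamma)\big[1+q_i(t-1+e^{-t})\big]+\gamma e^{-t}+O(1/n).$$

For large $n$ this gives $x_i(2L)>x_i(L)$, and hence $\tau<2L$. Unit $i$ reports, since otherwise $R(a)\le\gamma$, while $\delta(a)=(1-\gamma)(1-1/n)$. Using $t-1+e^{-t}\ge0$ and $\gamma\tau\le2$, we find

$$R(a)-\delta(a)\ge\frac\tau n+\gamma e^{-\tau}-O(1/n).$$

The minimum of $t/n+\gamma e^{-t}$ over all real $t$ is $(1+\ln(n\gamma))/n=E_n(0)+1/n$. □

## B Proofs of Section 4

**Proof of Lemma 4.1:**
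Let first $G$ be $C^1$, with flow $\varphi_t$ and passage map $P:S_0\to S_1$. Liouville's formula states that

$$\det D\varphi_t(x)=\exp\Big(-\int_0^t\operatorname{div}G(\varphi_s(x))\,ds\Big).$$

We have $D\varphi_t(x)G(x)=G(\varphi_t(x))$. On vectors tangent to the first hyperplane, $DP$ differs from $D\varphi_t$ by multiples of $G(Px)$, where $t$ is the travel time of $x$. Apply the formula to the parallelepiped spanned by $G(x)$ and a tangent basis. It shows that the injective map $P$ multiplies the flux element by the exponential above. By (6), $0\le\operatorname{div}G\le n\kappa w$, and both claims follow.

For locally Lipschitz synapses, mollify the $g_{ij}$. This preserves (6). On a compact set $K\subset S_0$, transversality makes the passage maps and travel times of the mollified networks converge uniformly. Their images eventually lie in any given neighbourhood of $P(K)$ in its hyperplane. Hence $\Phi(P(K))\ge e^{-n\kappa wT}\Phi(K)$. Taking the supremum over $K$ proves the lower bound. The same argument in reversed time proves the upper bound. □

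**Proof of Lemma 4.2:**
Suppose that $x\notin U$. Choose $k$ with $x_k=\max x$, and put

$$h=3\lambda/5,\qquad y=x-h\mathbf 1,\qquad y'=y+he_k.$$

Then $y\le y'\le x$. Both $y$ and $y'$ lie in $D\setminus U$ and have mean at least $2\lambda/5>\varepsilon$.

If $G_k(y')\le0$, then $R(y')=\max y'$. The error at $y'$ equals the mean of $y'$, which is impossible. So the reporting unit at $y'$ is some $j\ne k$. Since $G_j(y)\le G_j(y')\le0$, we get $R(y)\ge y_j=R(y')$. This contradicts

$$\delta(y')-\delta(y)=h(1-1/n)>2\varepsilon.\qquad\square$$

**Proof of Lemma 4.3:**
Raise the coordinates $j\ne i$ of $x$, keeping them at most $\rho-2\lambda$, to obtain a point $x^0$ of mean $\lambda$. By Lemma 4.2, $x^0\in U$. Put

$$x^s=(1-s)x^0+sx,\qquad s_*=\sup\{s\in[0,1]:x^s\in U\},\qquad z=x^{s_*}.$$

Then $s_*>0$, and $x^s\in U$ for $s<s_*$. Also $z\in\operatorname{cl}U$ and $G_i(z)\ge G_i(x)>0$. By Lemma 2.1, the function $\mu(s)=\max\pi_\lambda(x^s)$ is continuous on $[0,s_*]$, and $\mu(0)=\rho$.

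If $s<s_*$ and $\mu(s)\le1$, then $\pi_\lambda(x^s)\in D$, and (2) gives

$$\mu(s)-\lambda-\varepsilon\le R(\pi_\lambda(x^s))\le\max x^s=\rho.$$

So on $[0,s_*)$ the function $\mu$ avoids the non-empty interval $(\rho+\lambda+\varepsilon,1]$. By continuity, $\mu\le\rho+\lambda+\varepsilon$ on $[0,s_*]$. In particular,

$$a=\pi_\lambda(z)\in\Sigma(\rho+2\lambda,\lambda)\subset D,\qquad\delta(a)\ge\rho-\lambda.$$

Suppose that $z\notin U$. The trajectory from $a$ then stops at a point $z'$ no later than it reaches $z$. Let $k$ be the reporting unit. Between $z'$ and $z$ the solution of (1) lies in $\operatorname{cl}U$, where speeds are non-negative and non-increasing. Hence $G_k=0$ on this whole segment. It follows that $k\ne i$ and

$$R(a)=z'_k=z_k\le\rho-2\lambda\le\delta(a)-\lambda.$$

This contradicts $\varepsilon<\lambda$. Thus $z\in U$. Since $U$ is open, $s_*=1$ and $z=x$. □

The next two proofs use a standard fact. If $X$ is uniform on $\Sigma(p,m)$ and $s=p-m$, then each $p-X_j$ has density

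$$\psi_s(t)=\frac{n-1}{ns}\Big(1-\frac t{ns}\Big)^{n-2},\qquad0\le t\le ns.$$

By additivity,

$$v(p,m)=\int_0^{ns}H(p-t)\,\psi_s(t)\,dt. \tag{9}$$

**Proof of Lemma 4.4:**
Put $M=H(p+4\lambda)$, $\rho=p+2\lambda$ and $\ell=4n\lambda=20L$. Note that $0<H(p)\le M$.

*Step 1: the flow is slow at mean $-4\lambda$.* Let $S_i$ be the set of states that satisfy the hypotheses of Lemma 4.3 for the index $i$. These sets are disjoint sections. The map $\pi_\lambda$ is injective on their union, because $\max x$ equals $\rho$ there and strictly decreases along trajectories in $U$. Lemmas 4.1–4.3 and (7) give

$$\sum_i\Phi(S_i)\le\Phi(\Sigma(p+4\lambda,\lambda))\le\omega_n(p+3\lambda)^{n-1}M.$$

Let $Y$ be uniform on $\Sigma(p,-4\lambda)$, and let $\mathcal E$ be the event that $p-Y_j\le\ell$ for all $j$. Since $p+4\lambda\le1$,

$$\Pr(\mathcal E^c)\le n(1-\ell/n)^{n-1}\le n^{-4}.$$

Let $Y^i$ be $Y$ with its $i$-th coordinate raised to $\rho$. Then $G_i(Y^i)\ge G_i(Y)$. On $\mathcal E$, the mean of $Y^i$ is at most $-4\lambda+(\ell+2\lambda)/n<\lambda$. So $Y^i\in S_i$ whenever $\mathcal E$ holds and $G_i(Y)>0$.

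The coordinates $(Y_j)_{j\ne i}$ are uniform on a set of volume $\omega_n(p+4\lambda)^{n-1}/n$. In these coordinates the flux density on $S_i$ is $G_i$. Therefore

$$\mathbb E[G_i(Y)1_{\mathcal E}]\le\frac{n\,\Phi(S_i)}{\omega_n(p+4\lambda)^{n-1}}.$$

Averaging over $i$ yields

$$\mathbb E[\bar G(Y)1_{\mathcal E}]\le M\Big(\frac{p+3\lambda}{p+4\lambda}\Big)^{n-1}\le Me^{-(n-1)\lambda}\le Mn^{-4}. \tag{10}$$

*Step 2: a growth bound for the synapses.* For $t\ge0$ put

$$f_j(t)=\frac1n\sum_i\big(g_{ij}(p)-g_{ij}(p-t)\big)\ge0,\qquad f(t)=\sum_jf_j(t)=H(p)-H(p-t).$$

For $x\le p\mathbf 1$ we then have

$$\bar G(x)=H(p)-\sum_jf_j(p-x_j). \tag{11}$$

Let $0\le t\le\ell$ and $k=\lfloor n/(4(1+t))\rfloor$. For large $n$, $k\ge n/(8(1+t))$. Lower any $k$ coordinates of $p\mathbf 1$ by $t$. The resulting state has mean at least $\frac14$, so $\bar G>0$ there by Lemma 4.2. Averaging (11) over the choice of coordinates gives $\frac knf(t)<H(p)$. Hence

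$$f(t)\le8(1+t)M\qquad(0\le t\le\ell). \tag{12}$$

*Step 3: comparison of the two simplices.* Let $s_0=p-2\lambda$ and $s_1=p+4\lambda$. For large $n$, both lie in $[\frac14,1]$, and $\ell\le n/8$. From (9), (11) and $f_j\ge0$ we get

$$v(p,2\lambda)\le H(p)-\int_0^\ell f\psi_{s_0}\,dt,$$

$$\mathbb E[\bar G(Y)1_{\mathcal E}]\ge(1-n^{-4})H(p)-\int_0^\ell f\psi_{s_1}\,dt.$$

Together with (10), these inequalities give

$$v(p,2\lambda)\le2Mn^{-4}+\int_0^\ell f\,(\psi_{s_1}-\psi_{s_0})\,dt.$$

For $s\in[\frac14,1]$ and $0\le t\le\ell$ we have $\psi_s(t)\le4e^{-t/2}$ and

$$\partial_s\ln\psi_s(t)=-\frac1s+\frac{(n-2)t}{s(ns-t)}\le32t.$$

Since $s_1-s_0=6\lambda$, it follows that $\psi_{s_1}(t)-\psi_{s_0}(t)\le768\lambda te^{-t/2}$. By (12), the last integral is at most $C\lambda M$. □

**Proof of Lemma 4.5:**
Let $r=1-\gamma$, and let $T$ have density $\psi_r$. By (9), $v(1,\gamma)=\mathbb E\,H(1-T)$.

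Conditioned on $T>\gamma/2$, the variable $T-\gamma/2$ has density $\psi_{r'}$ with $r'=r-\gamma/(2n)$. With $p_1=1-\gamma/2$, equation (9) gives

$$\mathbb E\big[H(1-T)\mid T>\gamma/2\big]=v(p_1,p_1-r').$$

This is positive by Lemma 4.2, because $p_1-r'\ge\gamma/2\ge\lambda$. On the event $T\le\gamma/2$ we have $H(1-T)\ge H(p_1)>0$. For large $n$, this event has probability

$$1-\Big(1-\frac{\gamma}{2nr}\Big)^{n-1}\ge\frac\gamma4.\qquad\square$$

**Proof of Theorem 4.1:**
If $\varepsilon=\varepsilon(G)>L/n$, there is nothing to prove. Otherwise Lemmas 4.1–4.5 apply. Put $r=1-\gamma$ and $p=r+2\varepsilon+2\lambda$. For large $n$ we have $p\ge\frac12$ and $p+4\lambda\le1-\gamma/2$.

By Lemma 4.2, the compact set $\{x\in D:\bar x\ge2\lambda\}$ lies in $U$. Every trajectory from $\Sigma(1,\gamma)$ therefore reaches mean $2\lambda$ in bounded time without stopping. By (3), its evidence there is at most $r+2\varepsilon$. So the flow carries $\Sigma(1,\gamma)$ into $\Sigma(p,2\lambda)$.

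If $w=0$, no flux is lost on the way. If $w>0$, then (6) and Lemma 4.2 give, at each state on the way,

$$\bar G(x)\ge\bar G\big(x-(\bar x-\lambda)\mathbf 1\big)+(n-1)w(\bar x-\lambda)\ge(n-1)w(\bar x-\lambda).$$

The mean falls at rate $\bar G$, so the travel time is at most $\ln(\gamma/\lambda)/((n-1)w)$. In both cases Lemma 4.1 yields

$$\Phi(\Sigma(p,2\lambda))\ge(\lambda/\gamma)^{\kappa n/(n-1)}\,\Phi(\Sigma(1,\gamma))\ge\tfrac12(\lambda/\gamma)^\kappa\,\Phi(\Sigma(1,\gamma)).$$

The last step uses $1/n\le\lambda/\gamma\le1$. Now insert (7) and Lemmas 4.4 and 4.5, and use $H(p+4\lambda)\le H(1-\gamma/2)$:

$$(r+2\varepsilon)^{n-1}\,C\lambda\,H(1-\gamma/2)\ge\tfrac12(\lambda/\gamma)^\kappa\,r^{n-1}\,\tfrac\gamma4\,H(1-\gamma/2).$$

The positive factor $H(1-\gamma/2)$ cancels, leaving

$$\Big(1+\frac{2\varepsilon}r\Big)^{n-1}\ge c\Big(\frac\gamma\lambda\Big)^{1-\kappa}=c\Big(\frac n{5L^2}\Big)^{1-\kappa}.$$

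Taking logarithms gives $2n\varepsilon/r\ge(1-\kappa)(L-2\ln L)-C$. Multiplying by $r=1-1/L$ lowers the right side by at most 1. □

## C Proofs of Section 5

**Proof of Proposition 5.1:**
The hyperplanes $\{x_j=x_k\}$ are invariant under (8), so the order of the activations is preserved. Let $a_i=\max a$. Unit $i$ always has the largest activation and the smallest speed, so it reports. Put

$$S=\sum_{j\ne i}(x_j+\theta),\qquad J=x_i+\theta-\frac S{n-1}=\frac n{n-1}\,\delta(x).$$

If $S(0)\le0$, then $\tau=0$ and

$$0\le R(a)-\delta(a)=\bar a\le\frac{1-(n-1)\theta}n=\theta.$$

Now let $S(0)>0$. The quantity $J$ is non-decreasing, because unit $i$ is the slowest. Also $S\ge0$ up to time $\tau$. Hence $R(a)+\theta\ge J(0)$.

Let $t_1$ be the first time at which $S\le\sigma$. Before $t_1$ all speeds equal $\sigma$. So $t_1$ is finite, $t_1\le\tau$, and $J(t_1)=J(0)$. By (2),

$$R(a)+\theta\le x_i(t_1)+\theta\le J(0)+\frac\sigma{n-1}.$$

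Finally, $J(0)=\delta(a)+J(0)/n$ and $0\le J(0)\le1+\theta=2n\theta$. Therefore

$$-\theta\le R(a)-\delta(a)\le\theta+\frac\sigma{n-1}.\qquad\square$$

**Proof of Proposition 5.2:**
Let $\theta=1/(2n-1)$ and $z=-\theta\mathbf 1$.

Suppose first that $G_i(z)\le0$ for some $i$. Let $a$ be $z$ with its $i$-th coordinate raised to 1. Then $\bar a=(1-(n-1)\theta)/n=\theta$, so $a\in D$. There are no self-connections, so $G_i(a)\le0$ and $R(a)=1$. The error at $a$ is $\theta$.

Otherwise $z\in U$. Let $a=\pi_0(z)$. From $a\ge z$ and $\bar a=0$ we get $\max a\le(n-1)\theta<1$, so $a\in D$. By (2), $R(a)\le\max z=-\theta$, while $\delta(a)\ge0$. The error at $a$ is at least $\theta$. □
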